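\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Spherical Convex Hull Membership:\\
Orthogonal Weighted Pivots and the Optimal Number of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a matrix $V$ with $n$ unit columns, how many products with $V$
and $V^T$ does a deterministic method need to find a convex combination
of norm at most $\eps$ or a strict separator? For $n\geq\eps^{-3}$ and
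unrestricted dimension, we show that the answer is
\[
 \Theta\bigl(\min\{\eps^{-2},\,(\log n/\eps)^{2/3}\}\bigr),
\]
with absolute constants. Earlier bounds gave the exponent $2/3$ of
$1/\eps$ up to polylogarithmic factors, and left the dependence on $n$
undetermined. The upper bound comes from a short method that applies
minimum-norm correction to orthogonal weighted pivots. A quadratic
penalty in the exponential weights keeps the sum of the lengths of
these pivots at $O(\log n)$. The same order suffices to compute the
distance to the hull within $\eps$, that is, to solve an
$\ell_2$--$\ell_1$ matrix game. The lower bound allows arbitrary
products and unlimited computation. When $n$ is superpolynomial in the
number of products, the two bounds determine the best attainable
accuracy within a factor $\sqrt2+o(1)$.
\end{abstract}

\section{Introduction}
Consider $n\geq2$ unit vectors $v_1,\ldots,v_n\in\R^m$, forming the set
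$S$ and the columns of the matrix $V$. Norms are Euclidean, logarithms
are natural, and $\Delta_n$ is the probability simplex. Put
\[
 \mu(u)=\min_i v_i^Tu,\qquad d_*=\operatorname{dist}(0,\conv(S)).
\]
For a tolerance $0<\eps<1$, a method solves the spherical convex hull
membership problem if it returns either $x\in\Delta_n$ with
$\norm{Vx}\leq\eps$ or a strict separator, meaning a vector $u$ with
$\mu(u)>0$.

Kalantari \cite{Kalantari2026} compares methods for this problem by
counting full products with $V$ or $V^T$. The Spherical Triangle
Algorithm (STA) \cite{Kalantari2015,KalantariZhang2022} needs
$O(\eps^{-2})$ of them. The Nemirovski weighted-pivot method (NWP) needs
$O(\sqrt{\log n}/\eps)$. Its \emph{weighted pivots} are averages of the
input points with weights proportional to $\exp(-v_i^Tz)$. The hybrid of
\cite{Kalantari2026} has the same bound. It also uses Wolfe's
minimum-norm correction, but only on input points, in a state kept apart
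from NWP.

Two questions arise. What can be gained by applying the correction to
the weighted pivots themselves? And since one of the two bounds grows
with $n$ while the other does not, what does the number of points
really cost? Our answer to the first question settles the second.

Let $T(n,\eps)$ be the least $N$ such that, in every dimension $m$, some
deterministic method solves all instances using at most $N$ products
with $V$ and at most $N$ with $V^T$. We prove that
\begin{equation}\label{eq:main}
 \frac{M}{36}<T(n,\eps)\leq\lceil4M\rceil,\qquad
 M=\min\left\{\frac1{\eps^2},\,
 \Bigl(\frac{\log n}{\eps}\Bigr)^{2/3}\right\}.
\end{equation}
The upper bound holds for all $n$, and the lower bound for
$n\geq\eps^{-3}$. The upper bound is attained by the \emph{orthogonal
weighted-pivot method} (OWP). It chooses each weighted pivot almost
orthogonal to the earlier ones, so that the correction has a closed form.

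\paragraph{Relation to established methods.}
The order $\sqrt{\log n}/\eps$ goes back to Nemirovski
\cite{Nemirovski2004} and Nesterov \cite{Nesterov2005}.
Karmarkar, O'Carroll, and Sidford were the first to improve the exponent
of $1/\eps$ \cite{KOS2025}. They then reached
$\eps^{-2/3}\operatorname{polylog}(mn/\eps)$ products for
$\ell_2$--$\ell_1$ games \cite[Theorem~1.2]{KOS2026}, using a
multi-point proximal method, a bisection search, and an amortized
low-rank model of the matrix. Work and parallel depth at that exponent
are studied in \cite{KOS2026b}. For points in the unit ball, Kornowski
and Shamir \cite[Theorem~5.1]{KornowskiShamir} proved the deterministic
lower bound $\Omega(\eps^{-2/3}\log^{-1/3}(mn))$, which does not grow
with $n$. These are the closest results, and the exponent $2/3$ of
$1/\eps$ is due to them. We remove the unspecified logarithmic factors
from the upper bound, raise the lower bound by a factor of order at least
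$\log n$, and extend it to vectors of length exactly one.

Several ingredients are borrowed. Minimizing an exponential potential
over all directions found so far is the idea of totally corrective
boosting \cite{KivinenWarmuth1999,WarmuthLiaoRatsch2006}. Obtaining
orthogonal gradients by subspace search is familiar from conjugate
gradients; see \cite{DroriTaylor2020}. Quadratic corrections to
exponential weights appear in online learning
\cite{CesaBianchiMansourStoltz2007}, and the scalar inequality
\eqref{eq:scalar} appears in martingale theory \cite{FanGramaLiu2015}.
Paying for progress with the squared length of the input along newly
explored directions is related to the Frobenius-norm accounting of
\cite{KOS2025}. Our lower bound keeps the telescoping form of the matrix
in \cite{KornowskiShamir}, but replaces its Gaussian vectors by a
thinning process.

\paragraph{Work model and organization.}
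A method knows $m,n,\eps$ and learns about $V$ only through exact
products, whose arguments may be arbitrary real vectors. For OWP we also
count real arithmetic operations, with exponentials and square roots at
unit cost. No experiments are reported. Section~\ref{sec:owp} analyzes
OWP, and Section~\ref{sec:distance} extends it to distance estimation.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:compare} derives \eqref{eq:main} and sharper asymptotic
constants, and Section~\ref{sec:conclusions} states what remains open.
Appendix~\ref{app:spread} proves two supporting lemmas.

\section{The orthogonal weighted-pivot method}\label{sec:owp}
Suppose that $N$ points of the hull are mutually orthogonal, with
lengths $g_1,\ldots,g_N$. Their minimum-norm convex combination, which
is what Wolfe's correction \cite{Wolfe1976} would compute, has norm
$(\sum_jg_j^{-2})^{-1/2}$. A gradient step on the NWP potential
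$\log\sum_i\exp(-v_i^Tz)$ gains $g^2/2$ from a pivot of length $g$.
This gives $\sum_jg_j^2\leq2\log n$ and recovers only the NWP rate
$\sqrt{2\log n}/N$. We modify the potential so that the gain is linear
in $g$.

In this section and the next, only $\norm{v_i}\leq1$ is used.

\subsection{The potential}
Fix $t\in(0,1)$, and set
\[
 \psi=-\log(1-t)-t,\qquad \Lambda=\log n+\psi.
\]
For a subspace $U\subseteq\R^m$ with orthogonal projection $\Pi_U$, and
for $z\in U$, define
\begin{equation}\label{eq:potential}
 \Phi_U(z)=\log\sum_{i=1}^n
 \exp\bigl(-v_i^Tz-\psi\norm{\Pi_Uv_i}^2\bigr).
\end{equation}
Let $w_U(z)\in\Delta_n$ be proportional to the terms of this sum.
Geometrically, these are Gaussian weights on the projected points,
centered at $-z/(2\psi)$. If the scores $V^Te$ are known for an
orthonormal basis of $U$, then $\Phi_U(z)$, $w_U(z)$, $\mu(z)$, and
$\Pi_UVw_U(z)$ can all be computed without further products.

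\begin{lemma}[Linear progress]\label{lem:progress}
Let $z\in U$ and $w=w_U(z)$. Write $Vw=a+r$ with $a\in U$ and
$r\perp U$, and put $g=\norm r$. The function $\Phi_U$ is convex on $U$,
its gradient at $z$ is $-a$, and
\begin{align}
 -\mu(z)-\psi\leq\Phi_U(z)&\leq\log n-a^Tz\leq\log n-\mu(z),
 \label{eq:range}\\
 \Phi_U(z+a)&\leq\Phi_U(z)-\tfrac12\norm a^2.\label{eq:inner}
\end{align}
If $g>0$, $e=r/g$, and $U^+=U+\R e$, then
\begin{equation}\label{eq:outer}
 \Phi_{U^+}(z+te)\leq\Phi_U(z)+\log(1-tg).
\end{equation}
\end{lemma}
\begin{proof}
The gradient is $-\sum_iw_i\Pi_Uv_i=-a$. The Hessian is the covariance
of the projected points under $w$, so it lies between $0$ and the
identity. This gives convexity and \eqref{eq:inner}.

Keeping only a minimum-score term in \eqref{eq:potential} proves the
first inequality in \eqref{eq:range}. With $H(w)=-\sum_iw_i\log w_i$,
the definition of $w$ gives
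\[
 \Phi_U(z)=H(w)-a^Tz-\psi\sum_iw_i\norm{\Pi_Uv_i}^2\leq\log n-a^Tz.
\]
Also $a^Tz=\sum_iw_iv_i^Tz\geq\mu(z)$.

For $|h|\leq1$,
\[
 -\log(1-th)-th=\sum_{l\geq2}\frac{(th)^l}{l}
 \leq h^2\sum_{l\geq2}\frac{t^l}{l}=\psi h^2,
\]
and therefore
\begin{equation}\label{eq:scalar}
 \exp(-th-\psi h^2)\leq1-th.
\end{equation}
Put $h_i=v_i^Te$. Then
$\norm{\Pi_{U^+}v_i}^2=\norm{\Pi_Uv_i}^2+h_i^2$ and
$\sum_iw_ih_i=e^T(a+r)=g$. Hence
\[
 \exp\bigl(\Phi_{U^+}(z+te)-\Phi_U(z)\bigr)
 =\sum_iw_i\exp(-th_i-\psi h_i^2)\leq1-tg.\qedhere
\]
\end{proof}

The penalty thus cancels the second-order cost of a step of fixed length
$t$ in each new direction. Because these directions are orthogonal, the
total penalty on any point never exceeds $\psi$.

\begin{lemma}[Minimum-norm correction]\label{lem:correction}
Let $x_1,\ldots,x_N\in\Delta_n$ satisfy $Vx_j=a_j+r_j$, where the $r_j$
are mutually orthogonal and $g_j=\norm{r_j}>0$. Put
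\begin{equation}\label{eq:correction}
 \rho_N=\Bigl(\sum_{j=1}^Ng_j^{-2}\Bigr)^{-1/2},\qquad
 \bar x_N=\sum_{j=1}^N\frac{\rho_N^2}{g_j^2}\,x_j.
\end{equation}
Then $\bar x_N\in\Delta_n$, and
\[
 \norm{V\bar x_N}\leq\max_j\norm{a_j}+\rho_N,\qquad
 \rho_N\leq N^{-3/2}\sum_{j=1}^Ng_j.
\]
\end{lemma}
\begin{proof}
The coefficients in \eqref{eq:correction} are positive and sum to one.
By orthogonality, the corresponding combination of the $r_j$ has squared
norm $\rho_N^4\sum_jg_j^{-2}=\rho_N^2$. If $G$ is the geometric mean of
the $g_j$, the arithmetic--geometric mean inequality gives both
$\sum_jg_j^{-2}\geq NG^{-2}$ and $G\leq N^{-1}\sum_jg_j$.
\end{proof}

\subsection{Algorithm}
Fix a subspace tolerance $\xi\in(0,\eps)$. Start with $k=0$, $U=\{0\}$,
and $z=0$.
\begin{enumerate}
\item If $\mu(z)>0$, return the strict separator $z$.
\item From the stored scores compute $w=w_U(z)$ and $a=\Pi_UVw$.
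If $\norm a>\xi$, take the \emph{subspace step} $z\leftarrow z+a$ and go
to Step~1.
\item Increase $k$ by one and compute the weighted pivot $Vw$. Record
\[
 x_k=w,\qquad a_k=a,\qquad r_k=Vw-a,\qquad g_k=\norm{r_k}.
\]
If $g_k=0$, return $w$. Otherwise, if $\xi+\rho_k\leq\eps$, return
$\bar x_k$ from \eqref{eq:correction}.
\item Put $e_k=r_k/g_k$, and compute and store $V^Te_k$. Set
$U\leftarrow U+\R e_k$ and $z\leftarrow z+te_k$. Go to Step~1.
\end{enumerate}
Step~3 uses one product with $V$, and Step~4 uses one with $V^T$.
No other step uses a product.

\subsection{Convergence and complexity}
\begin{theorem}[Complexity of OWP]\label{thm:upper}
On every input, OWP returns $x\in\Delta_n$ with $\norm{Vx}\leq\eps$ or
a strict separator. It takes at most $1+2\Lambda/\xi^2$ subspace steps.
It uses at most $N$ products with $V$ and at most $N$ with $V^T$
whenever
\begin{equation}\label{eq:upper}
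 \xi+\frac1{\sqrt N}\min\left\{1,\frac{1-e^{-\Lambda/N}}{t}\right\}
 \leq\eps.
\end{equation}
In particular, for $t=1/2$ and $\xi=\eps/2$ we have
$\Lambda<\log(2n)$, and one may take
\begin{equation}\label{eq:count}
 N=\left\lceil\min\left\{\frac4{\eps^2},\,
 \Bigl(\frac{4\Lambda}{\eps}\Bigr)^{2/3}\right\}\right\rceil.
\end{equation}
\end{theorem}
\begin{proof}
Each $r_k$ is orthogonal to the current subspace, which contains
$r_1,\ldots,r_{k-1}$, and $\norm{a_k}\leq\xi$. By
Lemma~\ref{lem:correction}, every returned answer is valid.

The value $\Phi_U(z)$ starts at $\log n$ and never increases. Whenever
the test in Step~1 fails, \eqref{eq:range} gives $\Phi_U(z)\geq-\psi$.
Each subspace step lowers the value by more than $\xi^2/2$, which proves
the bound on their number.

Suppose that Step~4 is completed $N$ times and that the next test in
Step~1 fails. Summing \eqref{eq:outer} gives
\begin{equation}\label{eq:budget}
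 \sum_{j=1}^N-\log(1-tg_j)\leq\Lambda.
\end{equation}
Let $\bar g$ be the arithmetic mean of the $g_j$. By convexity,
$-\log(1-t\bar g)\leq\Lambda/N$, so
$\bar g\leq(1-e^{-\Lambda/N})/t$. Also $\bar g\leq1$.
Lemma~\ref{lem:correction} gives $\rho_N\leq\bar g/\sqrt N$.
Thus \eqref{eq:upper} implies $\xi+\rho_N\leq\eps$, and the method would
already have stopped in Step~3. This contradiction proves the product
count. Finally, \eqref{eq:count} implies \eqref{eq:upper} because
$1-e^{-s}\leq s$.
\end{proof}

The method adapts to two kinds of favorable input without being told
about them.

\begin{corollary}[Margin and entropy]\label{cor:adaptive}
Let $t=1/2$ and $\xi=\eps/2$. If $d_*>\eps$, then $\eps$ may be replaced
by $d_*$ in \eqref{eq:count}. If $Vx^*=0$ for some $x^*\in\Delta_n$,
then $\Lambda$ may be replaced by $\Lambda-H(x^*)$.
\end{corollary}
\begin{proof}
In the first case, continuing past the stated count would produce a
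point of the hull of norm at most $\eps/2+d_*/2<d_*$. In the second
case, Jensen's inequality gives
\[
 \Phi_U(z)\geq H(x^*)-z^TVx^*-\psi\sum_ix_i^*\norm{\Pi_Uv_i}^2
 \geq H(x^*)-\psi.
\]
Use this in place of the lower bound $-\psi$ in the preceding proof.
\end{proof}

For example, if the origin has a representation with all $x_i^*=O(1/n)$,
then $O(\eps^{-2/3})$ products suffice, independently of $n$.

\paragraph{Implementation and work.}
Store $z$ by its coordinates in the basis $e_1,\ldots,e_k$, together
with the numbers $v_i^Tz$ and $\norm{\Pi_Uv_i}^2$. A subspace step then
costs $O(nk)$ operations. The $e_j$ lie in the span of $S$, so $k\leq n$
and Steps~3--4 cost $O(mn)$. With $N$ from \eqref{eq:count}, the total
arithmetic is
\[
 O\bigl(mnN+nN\log n/\eps^2\bigr),
\]
and the auxiliary storage is $O((m+n)N)$. For $m\geq\log n/\eps^2$ the
arithmetic is $O(mn(\log n/\eps)^{2/3})$.

\section{Estimating the distance to the hull}\label{sec:distance}
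For $x\in\Delta_n$ and $\norm u\leq1$ we have
$\mu(u)\leq d_*\leq\norm{Vx}$. The difference $\norm{Vx}-\mu(u)$ is the
duality gap of the $\ell_2$--$\ell_1$ game considered in
\cite{KOS2026}. To make it small, we restrict the subspace minimization
to a ball and double the radius in stages. This section counts products
only: the subspace problems involve known data and are solved exactly.

\begin{theorem}[Distance and maximum margin]\label{thm:distance}
A deterministic method finds $x\in\Delta_n$ and $u$ with $\norm u\leq1$
and $\norm{Vx}-\mu(u)\leq\eps$, using
$O(\min\{\eps^{-2},(\log n/\eps)^{2/3}\})$ products.
\end{theorem}
\begin{proof}
Take $t=1/2$, and note that $\Lambda>1/2$. A stage with parameter
$\delta$ receives a vector $u_0$, with known scores, such that
$\norm{u_0}\leq1$ and $\mu(u_0)\geq d_*-2\delta$. It returns a pair with
gap at most $\delta$. Put
\[
 N=\left\lceil\min\{4/\delta^2,(36\Lambda/\delta)^{2/3}\}\right\rceil,
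 \quad R=4\Lambda/\delta,\quad R_k=\sqrt{R^2+k/4},\quad U_0=\R u_0.
\]
For $k=0,1,\ldots$, let $z_k$ minimize $\Phi_{U_k}$ over
$\{z\in U_k:\norm z\leq R_k\}$, and denote the minimum by $\Psi_k$.
For $k<N$, compute $Vx_k=a_k+r_k$, where $x_k=w_{U_k}(z_k)$,
$a_k\in U_k$, and $r_k\perp U_k$. Put $g_k=\norm{r_k}$ and
$U_{k+1}=U_k+\R r_k$, and compute the scores of the new direction.

The gradient at $z_k$ is $-a_k$, so optimality gives
$a_k^Tz_k=R_k\norm{a_k}$. The first two inequalities in
\eqref{eq:range} then yield
\begin{equation}\label{eq:margin}
 \mu(z_k/R_k)\geq\norm{a_k}-\Lambda/R_k\geq\norm{a_k}-\delta/4.
\end{equation}
If $g_k=0$, the pair $(x_k,z_k/R_k)$ ends the stage. Otherwise
$z_k+r_k/(2g_k)$ has norm at most $R_{k+1}$, and \eqref{eq:outer} gives
$\Psi_{k+1}\leq\Psi_k-g_k/2$. By \eqref{eq:range} and
$\mu(z)\leq d_*\norm z$,
\[
 \Psi_0\leq\Phi_{U_0}(Ru_0)\leq\log n-Rd_*+8\Lambda,\qquad
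 \Psi_N\geq-R_Nd_*-\psi.
\]
Since $d_*\leq1$ and $R_N-R\leq N/(8R)$, it follows that
\[
 \sum_{k=0}^{N-1}g_k\leq18\Lambda+\frac N{4R}
 \leq18\Lambda+\frac{N\delta}8.
\]
Apply Lemma~\ref{lem:correction} to $x_0,\ldots,x_{N-1}$. Using also
$g_k\leq1$, we obtain $x\in\Delta_n$ with
\[
 \norm{Vx}-\max_{k<N}\norm{a_k}
 \leq\min\left\{\frac1{\sqrt N},\,
 \frac{18\Lambda}{N^{3/2}}+\frac\delta8\right\}\leq\frac{5\delta}8.
\]
Take $u=z_k/R_k$ for an index attaining the maximum. By
\eqref{eq:margin}, the gap is at most $7\delta/8$. In particular,
$\mu(u)\geq d_*-\delta$, so $u$ can start the stage with parameter
$\delta/2$.

Begin with $u_0=0$ and $\delta=1/2$, and stop after the first stage with
$\delta\leq\eps$. Each of the two bounds defining $N$ sums as a
geometric series.
\end{proof}

\section{A lower bound for deterministic methods}\label{sec:lower}
We construct the input while answering the products. The construction
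keeps a set of points all of whose scores so far are zero. At each
product with $V$, a small fraction of these points is sacrificed to hide
the others. As long as one point survives, the method cannot tell
whether the origin is in the hull. A larger $n$ allows a larger fraction
to be sacrificed, and this increases the margin of the separable
alternative.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\geq1$ and $N'\geq0$ be integers, let $\kappa,\eta\in(0,1)$, and put
\[
 \eps_0=\frac{1-\kappa}{\sqrt{(1+\kappa^2)(N+1)}}.
\]
Consider any deterministic method that uses at most $N$ products with
$V$ and at most $N'$ with $V^T$.
\begin{enumerate}[label=(\alph*)]
\item If $n\kappa^N\geq(N+1)^2$, $m\geq N'+N+1$, and $\eps<\eps_0$, the
method fails on some input with all $\norm{v_i}\leq1$.
\item If $n\kappa^N\geq5(N+1)^3/\eta$, $m\geq N'+(N+1)(n+1)$, and
$\eps<\sqrt{1-\eta}\,\eps_0$, the method fails on some input with all
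$\norm{v_i}=1$.
\end{enumerate}
\end{theorem}

In both parts we exhibit two inputs that give identical answers to the
method. One has $0\in\conv(S)$, so it admits no separator. The other has
$d_*>\eps$, so it admits no approximate point. No output is then correct
for both. We may assume that exactly $N$ products with $V$ are made.

\subsection{Points in the unit ball}
The following rounding argument is standard; compare
\cite{BeckFiala1981}.

\begin{lemma}[Thinning]\label{lem:thin}
Let $P$ be a finite set and $y_1,\ldots,y_j\in\R^P$. There is
$\sigma\in[0,1]^P$ such that $\sigma-\kappa\mathbf1$ is orthogonal to
every $y_l$ and at least $\kappa|P|-j$ entries of $\sigma$ equal one.
\end{lemma}
\begin{proof}
The orthogonality conditions cut out a polytope in $[0,1]^P$ that
contains $\kappa\mathbf1$. Choose a vertex maximizing $\sum_i\sigma_i$.
This sum is at least $\kappa|P|$, and a vertex has at most $j$ entries
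strictly between zero and one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $\alpha=(1+\kappa^2)^{-1/2}$, $P_0=\{1,\ldots,n\}$,
$\phi_0=(1-\kappa)\mathbf1$, and $V_0=0$. When the method submits its
$j$th argument $x_j$ to $V$, proceed as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:thin} on $P_{j-1}$ to the restrictions of
$x_1,\ldots,x_j$. Put $\phi_j(i)=\sigma_i-\kappa$ on $P_{j-1}$ and
$\phi_j(i)=0$ elsewhere. Let $P_j=\{i\in P_{j-1}:\sigma_i=1\}$.
\item Choose a unit vector $e_j$ orthogonal to $e_1,\ldots,e_{j-1}$ and
to all arguments submitted to $V^T$ so far. Set
\begin{equation}\label{eq:chain}
 c_j=\alpha(\phi_{j-1}-\phi_j),\qquad V_j=V_{j-1}+e_jc_j^T.
\end{equation}
\end{enumerate}
Answer this product using $V_j$, and use $V_j$ for all products with
$V^T$ until the next product with $V$. Before $x_1$, use $V_0$.
After the method stops, perform Step~2 once more, with
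\[
 \phi_{N+1}=0\qquad\text{or}\qquad\phi_{N+1}=\phi_N.
\]
These choices give the two inputs $V=V_{N+1}$.

Both inputs agree with every answer. Indeed, for $l>j$, both
$\phi_{l-1}$ and $\phi_l$ are orthogonal to $x_j$, so $Vx_j=V_jx_j$.
A vector $z$ submitted while $V_j$ is in use is orthogonal to $e_l$ for
all $l>j$, so $V^Tz=V_j^Tz$.

To bound the norms, suppose that $i\in P_{j-1}\setminus P_j$. The
sequence $\phi_l(i)$ equals $1-\kappa$ for $l<j$ and takes a value
$s\in[-\kappa,1-\kappa]$ at $l=j$. It is zero afterwards, except that it
may stay at $s$ when $j=N$. Hence
\begin{equation}\label{eq:chainnorm}
 \sum_{l=1}^{N+1}c_l(i)^2
 \leq\alpha^2\bigl((1-\kappa-s)^2+s^2\bigr)\leq\alpha^2(1+\kappa^2),
\end{equation}
by convexity in $s$. For $i\in P_N$, only $c_{N+1}(i)$ can be nonzero,
and it is at most $\alpha(1-\kappa)$, so the same final bound holds.
Thus $\norm{v_i}\leq1$ for every $i$.

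Since $|P_j|\geq\kappa|P_{j-1}|-j$, we have
$|P_N|\geq n\kappa^N-N(N+1)/2>0$. If $\phi_{N+1}=\phi_N$, every
$i\in P_N$ has $v_i=0$, so the origin is in the hull. If
$\phi_{N+1}=0$, the sum of the $c_j$ telescopes. The unit vector
$u=(N+1)^{-1/2}\sum_je_j$ then satisfies
\begin{equation}\label{eq:telescope}
 v_i^Tu=\frac{\alpha(1-\kappa)}{\sqrt{N+1}}\qquad\text{for every }i.
\end{equation}
Hence $d_*\geq\eps_0>\eps$.
\end{proof}

\subsection{Completing the points to unit length}
The points just constructed cannot simply be padded at the end, because
the padding would change earlier answers. We add it a little at a time,
always invisibly to the products already made.

Let $W\subseteq\R^q$ be a subspace. Call $\omega\in\R^q_{\geq0}$
\emph{$\gamma$-spread for $W$} if
\[
 \omega_iy_i^2\leq\gamma\sum_l\omega_ly_l^2
 \qquad\text{for all }y\in W\text{ and all }i.
\]
The next two lemmas are versions of the coherence criterion of
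Saunderson et al.\ \cite{Saunderson2012} and the reweighting theorem of
Cohen et al.\ \cite{Cohen2015}. Appendix~\ref{app:spread} proves them in
the form used here.

\begin{lemma}[Invisible padding]\label{lem:pad}
If $\omega$ is $\frac12$-spread for $W$, there are vectors
$p(1),\ldots,p(q)\in\R^q$ with $\norm{p(i)}^2=\omega_i$ and
$\sum_iy_ip(i)=0$ for every $y\in W$.
\end{lemma}

\begin{lemma}[Reweighting]\label{lem:reweight}
For every $b\in\R^q_{\geq0}$ and $\gamma>0$, there is a vector
$0\leq\omega\leq b$ that is $\gamma$-spread for $W$ and differs from $b$
in at most $(\dim W)/\gamma$ entries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $q=\lfloor n/2\rfloor$. We construct $q$ pairs of points
\begin{equation}\label{eq:pairs}
 v_i^\pm=\sum_{j=1}^{N+1}\bigl(c_j(i)e_j\pm E_jp_j(i)\bigr),
 \qquad i=1,\ldots,q.
\end{equation}
Here $p_j(i)\in\R^q$, and the vectors $e_j$ together with the columns of
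the $m\times q$ matrices $E_j$ form an orthonormal system. If $n$ is odd,
repeat one column. A product with the enlarged matrix can be answered
using one product with the original matrix.

Write the $j$th argument of $V$ as $(x_j^+,x_j^-)$. The coordinates
$c_l$ act on $x_j^++x_j^-$, and the padding acts on $x_j^+-x_j^-$. Put
\[
 W_j=\operatorname{span}\{x_l^+-x_l^-:l\leq j\},\qquad
 \theta=\frac\eta{N+1},\qquad \gamma=\frac\theta2,\qquad
 \alpha=\sqrt{\frac{1-\eta}{1+\kappa^2}}.
\]
Start with $W_0=\{0\}$, $P_0=\{1,\ldots,q\}$,
$\phi_0=(1-\kappa)\mathbf1$, and $\lambda_0=b_0=\mathbf1$.
At the $j$th product with $V$, proceed as follows. Products and squares
of vectors are taken entrywise.
\begin{enumerate}
\item By Lemma~\ref{lem:reweight}, choose
$0\leq\lambda_j\leq\lambda_{j-1}$ that is $\gamma$-spread for $W_j$ and
differs from $\lambda_{j-1}$ in at most $j/\gamma$ entries.
\item Apply Lemma~\ref{lem:thin} on
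$\{i\in P_{j-1}:\lambda_j(i)=1\}$ to the vectors $x_l^++x_l^-$,
$l\leq j$. Put $\phi_j=\sigma-\kappa\mathbf1$ on this set and
$\phi_j=0$ elsewhere. Let $P_j$ consist of the indices with
$\sigma_i=1$.
\item Set $c_j=\alpha(\phi_{j-1}-\phi_j)$ and
\[
 b_j=\lambda_j\Bigl((1-j\theta)\mathbf1-\sum_{l\leq j}c_l^2\Bigr),
 \qquad \omega_j=b_{j-1}-b_j-c_j^2.
\]
Choose $p_j(i)$ by applying Lemma~\ref{lem:pad} to $\omega_j$ and
$W_{j-1}$.
\item Choose $e_j$ and $E_j$ orthogonal to all earlier directions and to
all arguments submitted to $V^T$ so far.
\end{enumerate}
Answer using the first $j$ terms of \eqref{eq:pairs}. After the method
stops, perform Steps~3--4 with $j=N+1$, $\lambda_{N+1}=0$, and either
$\phi_{N+1}=0$ or $\phi_{N+1}=\phi_N$.

We first justify Step~3. The argument for \eqref{eq:chainnorm} still
applies; an index removed because $\lambda_j(i)<1$ has $s=0$. It gives
$\sum_{l\leq j}c_l(i)^2\leq1-\eta$. Since $j\theta\leq\eta$, the factor
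multiplying $\lambda_j$ in $b_j$ has entries in $[0,1]$. Moreover,
$\lambda_{j-1}(i)=1$ wherever $c_j(i)\ne0$, because $\phi_l$ is supported
where $\lambda_l=1$ for $l\leq N$ and the $\lambda_l$ are nonincreasing.
Using $\lambda_j\leq\lambda_{j-1}$, we obtain\[
 \lambda_{j-1}\geq b_{j-1}\geq\omega_j
 \geq\lambda_{j-1}(\theta\mathbf1+c_j^2)-c_j^2=\theta\lambda_{j-1}.
\]
The vector $\lambda_{j-1}$ is $\gamma$-spread for $W_{j-1}$. Hence
$\omega_j$ is $(\gamma/\theta)$-spread, and Lemma~\ref{lem:pad} applies.

Every point has unit length, since
\[
 \norm{v_i^\pm}^2=\sum_{j=1}^{N+1}\bigl(c_j(i)^2+\omega_j(i)\bigr)
 =b_0(i)-b_{N+1}(i)=1.
\]
For $l>j$, the $l$th term of \eqref{eq:pairs} contributes nothing to the
$j$th product with $V$: we have $c_l\perp x_j^++x_j^-$ and
$x_j^+-x_j^-\in W_{l-1}$. Step~4 makes the products with $V^T$
consistent as well. It requires at most $N'+(N+1)(q+1)$ dimensions.

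Since $\lambda_{j-1}=1$ on $P_{j-1}$, we have
$|P_j|\geq\kappa|P_{j-1}|-j/\gamma-j$. As $q\geq n/3$,
\[
 |P_N|\geq\frac{n\kappa^N}3
 -\frac{N(N+1)}2\Bigl(\frac{2(N+1)}\eta+1\Bigr)
 \geq\Bigl(\frac53-\frac32\Bigr)\frac{(N+1)^3}\eta>0.
\]
If $\phi_{N+1}=\phi_N$, then $v_i^++v_i^-=0$ for $i\in P_N$, so the
origin is in the hull. If $\phi_{N+1}=0$, then \eqref{eq:telescope}
holds for all the points $v_i^\pm$, and
$d_*\geq\sqrt{1-\eta}\,\eps_0>\eps$.
\end{proof}

\section{Comparison of complexity guarantees}\label{sec:compare}
\begin{corollary}[Optimal order]\label{cor:order}
For $n\geq\eps^{-3}$, both inequalities in \eqref{eq:main} hold.
In this range, Theorem~\ref{thm:distance} also has optimal order.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:count} and $\Lambda\leq2\log n$.
For the lower bound, put $N=\lfloor M/36\rfloor$; we show that
$T(n,\eps)>N$. If $N=0$, observe that without products one cannot
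distinguish equal columns from columns containing an antipodal pair.

Suppose that $N\geq1$. Take $N'=N$, $\eta=1/2$, and
$\kappa=n^{-1/(6N)}$. Since $N+1\leq M/18$, $\eps^{-2}\leq n^{2/3}$, and
$\log^2n\leq20n^{1/6}$,
\[
 10(N+1)^3\leq\frac{10\log^2n}{18^3\eps^2}\leq n^{5/6}=n\kappa^N.
\]
Using $1-e^{-s}\geq\frac12\min\{1,s\}$, we also have
\[
 \sqrt{1-\eta}\,\eps_0\geq\frac{1-\kappa}{\sqrt{8N}}
 \geq\frac1{2\sqrt8}\min\left\{\frac1{\sqrt N},\frac{\log n}{6N^{3/2}}\right\}
 \geq\frac{6\eps}{2\sqrt8}>\eps.
\]
Theorem~\ref{thm:lower}(b) now applies.

Finally, a pair $(x,u)$ with gap at most $\eps$ solves the membership
problem after one more product. Return $u$ if $\mu(u)>0$, and $x$
otherwise.
\end{proof}

To compare constants, let
$\eps_*(N,n)=\inf\{\eps:T(n,\eps)\leq N\}$ be the best accuracy
attainable with $N$ products of each kind.

\begin{corollary}[Asymptotic constants]\label{cor:constants}
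Suppose that $N\to\infty$ and $\log n/\log N\to\infty$. Then
\[
 (1-o(1))\frac{1-n^{-1/N}}{\sqrt{(1+n^{-2/N})N}}
 \leq\eps_*(N,n)\leq(1+o(1))\frac{1-n^{-1/N}}{\sqrt N}.
\]
In particular, if also $\log n=o(N)$, then
\[
 \Bigl(\frac1{\sqrt2}-o(1)\Bigr)\frac{\log n}{N^{3/2}}
 \leq\eps_*(N,n)\leq(1+o(1))\frac{\log n}{N^{3/2}}.
\]
If instead $\log n/N\to\infty$, then $\eps_*(N,n)\sim N^{-1/2}$.
\end{corollary}
\begin{proof}
The function $1-e^{-s}$ is increasing and concave, and vanishes at zero.
Multiplying $s$ by $1+o(1)$ therefore multiplies its value by $1+o(1)$,
uniformly in $s>0$.

For the upper bound, take $t=1-1/\log n$ in \eqref{eq:upper} and let
$\xi$ be arbitrarily small. Then $\psi\leq\log\log n$, so
$\Lambda=(1+o(1))\log n$.

For the lower bound, take $N'=N$ and $\eta=1/(N+1)$ in
Theorem~\ref{thm:lower}(b), and define $\kappa$ by
$n\kappa^N=5(N+1)^4$. Then $-N\log\kappa=(1-o(1))\log n$. Consequently
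$1-\kappa\sim1-n^{-1/N}$ and $\kappa=n^{-1/N}+o(1)$.
\end{proof}

\begin{table}[htbp]
\centering\small
\caption{Deterministic product counts in unrestricted dimension.
The lower bound of \cite{KornowskiShamir} concerns points in the unit
ball and sufficiently large $m$ and $n$. The last row assumes
$n\geq\eps^{-3}$.}
\label{tab:guarantees}
\begin{tabular}{lll}
\toprule
Method or source & Type & Products\\
\midrule
STA \cite{KalantariZhang2022} & Upper & $O(\eps^{-2})$\\
NWP and hybrid \cite{Kalantari2026} & Upper & $O(\sqrt{\log n}/\eps)$\\
Karmarkar--O'Carroll--Sidford \cite{KOS2026} & Upper
 & $\eps^{-2/3}\operatorname{polylog}(mn/\eps)$\\
OWP (Theorem~\ref{thm:upper}) & Upper
 & $O(\min\{\eps^{-2},(\log n/\eps)^{2/3}\})$\\
\midrule
Kornowski--Shamir \cite{KornowskiShamir} & Lower
 & $\Omega(\eps^{-2/3}\log^{-1/3}(mn))$\\
Corollary~\ref{cor:order} & Lower
 & $\Omega(\min\{\eps^{-2},(\log n/\eps)^{2/3}\})$\\
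\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:guarantees} collects the bounds. The identity
\[
 \frac{\sqrt{\log n}}\eps
 =\bigl(\eps^{-2}\bigr)^{1/4}\bigl((\log n/\eps)^{2/3}\bigr)^{3/4}
\]
shows that the NWP bound is a weighted geometric mean of the two terms
defining $M$. For $n\geq\eps^{-3}$, it has optimal order exactly when
$\log n=\Theta(\eps^{-2})$. For $\log n\geq\eps^{-2}$, ordinary STA is
already optimal up to a constant factor, even among methods that use
arbitrary signed combinations of the input points.

\section{Conclusions and open questions}\label{sec:conclusions}
Minimum-norm correction of orthogonal weighted pivots attains the
optimal deterministic number of products, including its dependence on
the number of points. The analysis rests on \eqref{eq:budget}, which
bounds the sum of the pivot lengths where smoothness alone bounds the
sum of their squares. OWP pays for this by storing all its directions
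and their scores, and by taking subspace steps. It is therefore most
relevant when full products dominate the cost.

We have not closed the factor $\sqrt2$ in
Corollary~\ref{cor:constants}, nor determined the exact order throughout
the range $n<\eps^{-3}$. The lower bound for the unit ball needs
dimension only proportional to the number of products, whereas the one
for unit vectors uses a much larger dimension. Both concern
deterministic methods; we do not know whether randomization can reduce
the power of $\log n$.

\appendix
\section{Supporting proofs for the unit-length construction}
\label{app:spread}
\begin{proof}[Proof of Lemma~\ref{lem:pad}]
Let $Q$ be the orthogonal projection onto the orthogonal complement of
$\{(\sqrt{\omega_i}\,y_i)_i:y\in W\}$. Every unit vector in the latter
subspace has squared entries at most $1/2$. Hence $Q_{ii}\geq1/2$ and
\[
 \sum_{l\ne i}Q_{il}^2=Q_{ii}-Q_{ii}^2\leq\tfrac14.
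\]
The continuous map
\[
 \beta\longmapsto
 \Bigl(Q_{ii}^{-2}\bigl(1-\textstyle\sum_{l\ne i}Q_{il}^2\beta_l\bigr)\Bigr)_{i=1}^q
\]
therefore sends $[0,4]^q$ into itself. By Brouwer's theorem it has a
fixed point $\beta$, which satisfies $\sum_lQ_{il}^2\beta_l=1$ for every
$i$. Define
\[
 p(i)=\sqrt{\omega_i}\,\bigl(\sqrt{\beta_l}\,Q_{li}\bigr)_{l=1}^q.
\]
Then $\norm{p(i)}^2=\omega_i$. For $y\in W$, the $l$th entry of
$\sum_iy_ip(i)$ is $\sqrt{\beta_l}\sum_iQ_{li}\sqrt{\omega_i}\,y_i=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Let $s=\dim W$; the case $s=0$ is immediate. Choose
$f_1,\ldots,f_q\in\R^s$ with $W=\{(f_i^Th)_i:h\in\R^s\}$. For $\nu>0$,
define
\[
 \tau_i(\omega)=\omega_i\,f_i^T
 \Bigl(\nu I+\sum_l\omega_lf_lf_l^T\Bigr)^{-1}f_i.
\]
The set of $0\leq\omega\leq b$ with all $\tau_i(\omega)\leq\gamma$ is
compact and contains zero. Choose a point $\omega^\nu$ of this set
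maximizing $\sum_i\omega_i$. Increasing $\omega_i$ cannot increase
$\tau_l$ for $l\ne i$. By continuity and maximality,
$\omega_i^\nu<b_i$ implies $\tau_i(\omega^\nu)=\gamma$. Taking a trace
gives $\sum_i\tau_i\leq s$, so there are at most $s/\gamma$ such indices.

By the Cauchy--Schwarz inequality, $\tau_i(\omega^\nu)\leq\gamma$ implies
\[
 \omega_i^\nu(f_i^Th)^2
 \leq\gamma\Bigl(\nu\norm h^2+\sum_l\omega_l^\nu(f_l^Th)^2\Bigr)
 \qquad(h\in\R^s).
\]
Let $\nu\to0$ along a sequence on which $\omega^\nu$ converges and the
set $\{i:\omega_i^\nu<b_i\}$ is constant. The limit has the required
properties.
\end{proof}

\end{document}
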